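# The Exact Price of Model Uncertainty in Safe Voltage Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much an inaccurate network model costs in feedback control of overvoltages. The sensitivity matrix is known only to lie in an arbitrary bounded set of positive matrices, and the cost is a weighted sum of $\gamma$-th powers of the control efforts, $\gamma\ge1$. We consider controllers that admit a steady state, which excludes persistent probing. Their best ratio of time-averaged to optimal cost, for worst-case weights and arbitrarily small additive error, is exactly the exponential of a Rényi capacity of order $\gamma/(\gamma-1)$. An exponential barrier method with a state-dependent model attains this ratio. If full control effort is safe and the start has a margin, the method respects the upper voltage limits at every step, also on nonlinear grids with sensitivities in the set, slow drift and small meter errors. For quadratic costs on a radial feeder of known topology, it achieves a logarithmic ratio at inverse-polynomial additive error without knowing the line impedances. In contrast, on some feeders every fixed nonnegative sensitivity matrix has steady states that lose a polynomial factor.

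**Index Terms**—Voltage Control, Feedback Optimization, Barrier Method, Model Uncertainty, Rényi Capacity

## I. Introduction

Solar inverters can remove overvoltages by curtailing active power or absorbing reactive power. Sharing this effort economically requires the sensitivities of the voltages to the injections, and operators seldom know them well.

Feedback optimization replaces predicted voltages by measured ones and keeps the model only in the gradient [2]. In experiments it works even with very crude models [3], but the guarantees are narrower. Colombino, Simpson-Porco and Bernstein [4] prove convergence and bound the distance to a KKT point, provided the mismatched gradient remains strongly monotone. The safe gradient flow [5] has local, practical stability and safety bounds under Jacobian errors. Another approach learns the model online. It yields finitely many violations [6], or approximate stationarity under continued excitation [7], [8].

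Our starting point is the exponential barrier method of Zhang and Zhang [1], which exploits the positivity of the sensitivities. They prove a local convergence rate, and safety of the limit when the iteration converges. Their simulations are nearly optimal with model errors of about 50%. They give no bound on the cost under an inaccurate model, and they leave global analysis and time-varying loads open.

We address the question behind those simulations: given what is known about the network, how close to optimal can safe feedback be? For upper voltage limits and separable power costs, we prove three results.

1. For every bounded set of positive matrices, we find the exact best cost ratio, over worst-case weights, among controllers that admit a steady state (Theorem 1).
2. One barrier algorithm attains it. Its safety and average-cost bounds are global, and they cover nonlinear, slowly varying grids whose sensitivities stay in the set (Theorems 2 and 3).
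3. For quadratic costs, the topology and a bound on the total voltage swing suffice for a logarithmic ratio at inverse-polynomial additive error. This order is optimal (Theorem 5). On a feeder with $m$ inverters where our ratio is 2, every fixed nonnegative matrix has a steady state with ratio at least $m^{1/3}/12$ (Theorem 6).

To our knowledge, no exact characterization for general uncertainty sets has appeared before. Several tools are classical. The minimax formula for the Rényi radius goes back to Sibson [9] (see also [10]), and its order-$\infty$ case to Shtarkov [11]. Lemma 3 is a change-of-density argument in the spirit of Maurey [12]. Relative-entropy potentials for spending rules appear in proportional response dynamics [13]. Exponential weights that preserve feasibility appear in [14]. Bounding average cost without proving convergence follows the viewpoint of [15].

Section II formulates the problem and Section III presents the algorithm. Section IV proves the characterization, Section V applies it to radial feeders, and Section VI concludes.

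## II. Modeling and Problem Formulation

### A. Modeling of distribution systems

There are $n$ monitored buses and $m$ control channels. A channel is the active curtailment or the reactive absorption of one inverter. Channel $j$ has range $\bar u_j>0$, and $z_j\in[0,1]$ is the fraction in use. The linearized voltage deviations are
$$x=e-Bz. \tag{1}$$
Here $e$ collects the uncontrolled injections, and $B$ consists of columns of $[R\ \ X]$ scaled by the ranges. On a radial feeder, $R_{ij}$ and $X_{ij}$ are the resistance and reactance shared by the paths from buses $i$ and $j$ to the substation.

The operator knows only a nonempty set $\mathcal B$ of nonnegative $n\times m$ matrices with row sums at most $W>0$. Let $\mathcal B_i$ be the set of their $i$-th rows. The set $\mathcal B$ may describe impedance errors, candidate topologies or misplaced inverters, and it need not be convex.

Our upper bounds allow a nonlinear, time-varying grid $x(k)=f_k(z(k))$, with measurements $y(k)$ and limits $\bar x$.

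**Assumption 1:** Each $f_k$ is continuously differentiable on $[0,1]^m$, and $-\nabla f_{k,i}(z)$ lies in the closed convex hull of $\mathcal B_i$.

**Assumption 2:** For all $k$,
$$f_k(\mathbf 1)\le\bar x,\qquad f_{k+1}(z(k))\le f_k(z(k))+d\mathbf 1,\qquad \|y(k)-x(k)\|_\infty\le\nu .$$

Thus full effort is safe, the drift per step is at most $d$, and the meter error is at most $\nu$. Nonnegative sensitivities are a real restriction, since monotonicity can fail in AC networks [16].

### B. Optimal voltage control

The cost is
$$c(z)=\sum_j q_jz_j^\gamma,\qquad \gamma\ge1,\quad q_j>0,\quad \sum_jq_j=1 .$$
The case $\gamma=2$ is the diagonal quadratic cost of [1], and $\gamma=1$ covers curtailed energy. We write $\mathrm{OPT}$ for the least cost of an action in $[0,1]^m$ with $x\le\bar x$, and $q_{\min}=\min_jq_j$.

A *static grid with margin* $\Delta>0$ is a model (1) with exact meters, $B\in\mathcal B$, and any $e$ such that $e-B\mathbf 1\le\bar x-\Delta\mathbf 1$. A controller has the form
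$$\xi(k+1)=F(\xi(k),y(k)),\qquad z(k)=G(\xi(k)),$$
on an arbitrary state space.

**Definition 1:** Fix $q$ and $\Delta$. A controller is *non-probing* if the closed loop has a fixed point on every static grid with margin $\Delta$. It is *$(\rho,\delta)$-competitive* if, on every such grid and from every initial state, $x(k)\le\bar x$ for all large $k$ and
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}c(z(k))\le\rho\,\mathrm{OPT}+\delta .$$
A ratio $\rho\ge0$ is *achievable* if a non-probing $(\rho,\delta)$-competitive controller exists for every $q$, every $\Delta>0$ and every $\delta>0$.

By Brouwer's theorem, every continuous controller on a compact convex subset of a Euclidean space is non-probing, even if it contains an estimator. Controllers driven by a persistent dither are excluded, and they may do better.

For a nonzero row $b\ge0$ and a vector $v>0$, define the probability vector
$$p_j(b,v)=b_jv_j/b^Tv .$$
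It lists each channel's share of the voltage reduction under effort $v$. Let $s=\gamma/(\gamma-1)\in(1,\infty]$. The Rényi divergence $D_s$ is given by
$$e^{D_s(p\|\pi)}=\Big(\sum_jp_j^s\pi_j^{1-s}\Big)^{\gamma-1},\qquad e^{D_\infty(p\|\pi)}=\max_j\frac{p_j}{\pi_j}.$$

**Definition 2:** For a set $\mathcal B$ of entrywise positive matrices, let
$$\kappa_i(v)=\inf_{\pi}\sup_{b\in\mathcal B_i}e^{D_s(p(b,v)\|\pi)},\qquad K_\gamma(\mathcal B)=\max_i\sup_{v>0}\kappa_i(v), \tag{2}$$
where $\pi$ ranges over positive probability vectors.

The number $\ln\kappa_i(v)$ is the Rényi radius, or capacity, of the possible share vectors at bus $i$. One has $1\le K_\gamma(\mathcal B)\le m$, where the upper bound comes from uniform $\pi$.

## III. Algorithm

The algorithm lets each bus near its limit spend a budget on the channels. The budget is divided so as to be useful under every possible model. Fix a tolerance $\epsilon\in(0,1]$.

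**Definition 3:** For $K\ge1$, a *$K$-hedge* is a family of continuous maps $\pi_i$ from $[\epsilon,1+\epsilon]^m$ to probability vectors such that
$$\sum_jb_jv_jt_j\le (b^Tv)\Big(K\sum_j\pi_{ij}(v)\,t_j^\gamma\Big)^{1/\gamma} \tag{3}$$
for all $i$, $v$, $b\in\mathcal B_i$ and $t\ge0$. Its *surrogate model* is $\hat b_{ij}(v)=\pi_{ij}(v)/v_j$.

Inequality (3) is linear in $b$, so it extends to nonnegative combinations of rows and to their limits. Given a $K$-hedge, set
$$M=(1+\epsilon)^2K,\quad L=2\ln\frac{123n}{\epsilon^3},\quad \beta=\frac L{\epsilon W},\quad \alpha=\frac{45L}{\epsilon^2},\quad \eta=\frac{\epsilon^3q_{\min}}{9M\alpha^2}. \tag{4}$$
The state $a$ lies in $\mathcal A=\{a\ge\epsilon\mathbf 1:\ q^Ta\le3\alpha\}$.

**Algorithm 1: Hedged Exponential Barrier Method**

Start from any $a\in\mathcal A$, for example $a=\mathbf 1$. At each step:

- **(s1)** Apply $z_j=\min\{a_j,1\}^{1/\gamma}$ and measure $y$.
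- **(s2)** Compute the barrier weights
$$\lambda_i=\frac{\alpha\, e^{\beta(y_i-\bar x_i)}}{1+\sum_{l}e^{\beta(y_l-\bar x_l)}},\qquad \Lambda=\sum_i\lambda_i .$$
- **(s3)** Phase out saturated channels:
$$\theta_j=\min\{1,\max\{0,(1+\epsilon-a_j)/\epsilon\}\},\qquad v_j=\theta_jz_j+\epsilon .$$
- **(s4)** Update $a\leftarrow(1-\eta)a+\eta g$, where
$$g_j=\epsilon(1+\Lambda)+\frac{\theta_jz_j}{q_j}\sum_i\lambda_i\hat b_{ij}(v).$$

Since $\theta_jz_j\hat b_{ij}\le\pi_{ij}$ and $\Lambda\le\alpha$, we have
$$g\ge\epsilon\mathbf 1,\qquad q^Tg\le\epsilon+(1+\epsilon)\Lambda\le3\alpha . \tag{5}$$
Hence the compact convex set $\mathcal A$ is invariant. All steps are continuous, so the algorithm is non-probing.

Apart from saturation and the $\epsilon$ terms, a fixed point satisfies $\nabla c(z)=\gamma\sum_i\lambda_i\hat b_i(z)$. This has the form of the stationarity condition in [1], but the model now depends on the current effort.

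## IV. Optimality Analysis and Safety Guarantee

We state the main theorem first. We then prove the safety guarantee, the cost guarantee and the lower bound on which it rests.

**Theorem 1.** *(Exact price of uncertainty) Let $\gamma\ge1$, and let the matrices in $\mathcal B$ be entrywise positive. The smallest achievable ratio is $K_\gamma(\mathcal B)$, and Algorithm 1 achieves it.*

*Proof.* Lemma 1 provides a $K_\gamma(\mathcal B)$-hedge for every $\epsilon$. By Theorem 3(b) with $\epsilon$ small, this ratio is achievable. Lemma 3 and Theorem 4 exclude every smaller ratio. ∎

**Lemma 1.** *For positive matrices, the infimum in (2) is attained at a unique $\pi_i(v)$, which is continuous in $v>0$. These maps form a $K_\gamma(\mathcal B)$-hedge. If $\gamma=1$, then $\kappa_i(v)=\sum_j\sup_{b\in\mathcal B_i}p_j(b,v)$. If $\gamma>1$, then*
$$\kappa_i(v)=\max_{A\in\mathcal C}\Big(\sum_jA_j^{1/s}\Big)^\gamma, \tag{6}$$
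*where $\mathcal C$ is the closed convex hull of the vectors $(p_j(b,v)^s)_j$, $b\in\mathcal B_i$.*

*Proof.* The rows, normalized to sum to one, have compact closure. Hence the supremum over $b$ in (2) is jointly continuous in $v>0$ and $\pi>0$. Any one positive row forces it to infinity as $\pi$ approaches the boundary, locally uniformly in $v$. So a minimizer exists, and uniqueness will imply continuity.

For $\gamma=1$, the objective is $\max_j\pi_j^{-1}\sup_bp_j(b,v)$. Its only minimizer is $\pi_j\propto\sup_bp_j(b,v)$, which gives the stated value.

For $\gamma>1$, the function $\sum_jA_j\pi_j^{1-s}$ is continuous, convex in $\pi$, and linear in $A$ on the compact convex set $\mathcal C$. Under these conditions Sion's minimax theorem [17] allows $\inf_\pi$ and $\max_A$ to be exchanged. By Hölder's inequality,
$$\inf_\pi\sum_jA_j\pi_j^{1-s}=\Big(\sum_jA_j^{1/s}\Big)^s,$$
and only $\pi_j\propto A_j^{1/s}$ can attain this value. Since $s(\gamma-1)=\gamma$, we obtain (6). Every minimizer in (2) attains this infimum for a fixed maximizer $A$ of (6), so the minimizer is unique.

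Finally, Hölder's inequality gives $(\sum_jp_jt_j)^\gamma\le e^{D_s(p\|\pi)}\sum_j\pi_jt_j^\gamma$, which yields (3). ∎

In the next two theorems, Algorithm 1 runs with any $K$-hedge and the parameters (4).

**Theorem 2.** *(Safety guarantee) Suppose Assumptions 1–2 hold with $d\le\eta W$ and $\nu\le1/\beta$. From any initial state, $x(k)\le\bar x$ for all $k\ge N:=\lfloor1/(2\eta\beta W)\rfloor$. If $x(0)\le\bar x-\beta^{-1}\mathbf 1$, then $x(k)\le\bar x$ for all $k\ge0$.*

*Proof.* Since $a(k+1)\ge(1-\eta)a(k)$, we have $z(k+1)\ge z(k)-\eta\mathbf 1$. Assumptions 1–2 then give
$$x(k+1)\le f_{k+1}(z(k))+\eta W\mathbf 1\le x(k)+2\eta W\mathbf 1 .$$
So no voltage rises by more than $1/\beta$ within $N$ steps. The second claim therefore follows from the first.

Suppose that $x_i(k)>\bar x_i$ for some $k\ge N$. At each of the preceding $N$ steps, $y_i>\bar x_i-2/\beta$. At those steps $\Lambda\ge\alpha/(1+e^2)\ge\alpha/9$, and hence $g_j\ge\epsilon\alpha/9=5\beta W$ for every $j$.

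By (4), $\beta W\ge1$ and $2\eta\beta W\le1$, so $\eta N\ge1/(4\beta W)$. Therefore
$$a_j(k)\ge5\beta W\big(1-(1-\eta)^N\big)\ge5\beta W\frac{\eta N}{1+\eta N}\ge\frac{5\beta W}{1+4\beta W}\ge1 .$$
Thus $z(k)=\mathbf 1$, which is safe by Assumption 2. This is a contradiction. ∎

**Theorem 3.** *(Cost guarantee) Suppose Assumptions 1–2 hold with $d\le\eta W$ and $\nu\le1/\beta$. Let $C=3\alpha+M\ln(3\alpha/(\epsilon q_{\min}))$.*

*(a) If $w\in[0,1]^m$ satisfies $f_k(w)\le\bar x-2\epsilon W\mathbf 1$ throughout a window of $T$ consecutive steps, then over that window*
$$\frac1T\sum_kc(z(k))\le(1+\epsilon)^2K\,c(w)+4\epsilon+\frac C{\eta T}. \tag{7}$$

*(b) If $2\epsilon W\le\Delta$, the algorithm is $(K,\delta)$-competitive with $\delta=\epsilon(3K+4+8KW/\Delta)$.*

*(c) Let $T=\lceil C/(\eta\epsilon)\rceil$, and suppose $\|f_{k+1}(z)-f_k(z)\|_\infty\le\epsilon W/T$ for all $k,z$. Then the average cost over any window of length $T$ is at most $(1+\epsilon)^2K\,c(w)+5\epsilon$, for every action $w$ with $f_k(w)\le\bar x-3\epsilon W\mathbf 1$ at some step of the window.*

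*Proof.* (a) Consider the potential
$$V(a)=\sum_jq_j\big(a_j-Mw_j^\gamma\ln a_j\big).$$
On $\mathcal A$ we have $\epsilon\le a_j\le3\alpha/q_{\min}$. Since $c(w)\le1$, any two values of $V$ differ by at most $C$.

Write one step as $a_j^+=a_j(1+\eta h_j)$, where $h_j=g_j/a_j-1\ge-1$. Using $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, we get
$$\frac{V(a^+)-V(a)}\eta\le Mc(w)-q^Ta+\Big[q^Tg-M\sum_jq_jg_j\frac{w_j^\gamma}{a_j}\Big]+\eta M\sum_jq_jh_j^2 . \tag{8}$$
By (5), $|h_j|\le g_j/\epsilon$ and $\sum_jq_jg_j^2\le9\alpha^2/q_{\min}$. So the last term in (8) is at most $\epsilon$.

To bound the bracket, let $I=\{i:x_i(k)\ge\bar x_i-\epsilon W\}$. Lemma 2 below applies to each $i\in I$, so
$$M\sum_jq_jg_j\frac{w_j^\gamma}{a_j}\ge M\sum_{i\in I}\lambda_i\sum_j\theta_jz_j\hat b_{ij}\frac{w_j^\gamma}{a_j}\ge(1+\epsilon)\sum_{i\in I}\lambda_i .$$
Each $i\notin I$ has $\lambda_i\le\alpha e^{1-L}$. Since $L\le e^{L/2}$ and $45e<123$,
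$$\sum_{i\notin I}\lambda_i\le123\,n\,e^{-L/2}/\epsilon^2=\epsilon .$$
By (5), the bracket is at most $\epsilon+(1+\epsilon)\epsilon\le3\epsilon$. As $c(z)\le q^Ta$, we conclude that
$$c(z)\le Mc(w)+4\epsilon+\frac{V(a)-V(a^+)}\eta .$$
Summing over the window proves (7).

(b) On a static grid, let $z^*$ be optimal and put $\tau=2\epsilon W/\Delta$. The action $w=(1-\tau)z^*+\tau\mathbf 1$ has margin $2\epsilon W$ and cost at most $\mathrm{OPT}+\tau$. Apply (a), using $\mathrm{OPT}\le1$ and $(1+\epsilon)^2\le1+3\epsilon\le4$. Theorem 2 supplies safety.

(c) Such a $w$ keeps margin $2\epsilon W$ throughout the window, so (a) applies. ∎

The comparison action $w$ is arbitrary. The bound is therefore global even when the safe set is nonconvex.

**Lemma 2.** *Under Assumption 1, if $w\in[0,1]^m$ and $f_{k,i}(z)-f_{k,i}(w)\ge\epsilon W$, then*
$$\sum_j\theta_jz_j\hat b_{ij}(v)\frac{w_j^\gamma}{a_j}\ge\frac1{(1+\epsilon)K}.$$

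*Proof.* Let $b$ be the average of $-\nabla f_{k,i}$ along the segment from $z$ to $w$. It satisfies (3), it is nonzero, and $b^T(w-z)\ge\epsilon W\ge\epsilon\, b^T\mathbf 1$.

If $\theta_j<1$, then $z_j=1\ge w_j$. Hence $\sum_jb_j\theta_j(w_j-z_j)\ge\epsilon\, b^T\mathbf 1$, which is the same as $\sum_jb_j\theta_jw_j\ge b^Tv$. Apply (3) with $t_j=\theta_jw_j/v_j$. Since $\theta_jz_j\le v_j$ and $\gamma\ge1$,
$$\frac1K\le\sum_j\pi_{ij}\Big(\frac{\theta_jz_j}{v_j}\Big)^\gamma\frac{w_j^\gamma}{z_j^\gamma}\le\sum_j\theta_jz_j\hat b_{ij}\frac{w_j^\gamma}{z_j^\gamma}.$$
Finally, $a_j\le(1+\epsilon)z_j^\gamma$ whenever $\theta_j>0$. ∎

For the lower bound, extend $c$ to all $z\ge0$. Call a finite family of nonzero rows $b^l\in\mathcal B_i$ *$K'$-hard* for the weights $q$ if, for every $z\ge0$, there are $l$ and $w\ge0$ with
$$w^Tb^l=z^Tb^l,\qquad c(w)\le c(z)/K' . \tag{9}$$
Let $\|\cdot\|_*$ be the dual of the norm $\|z\|=(\sum_jq_j|z_j|^\gamma)^{1/\gamma}$. For $t\ge0$, the least cost of $w\ge0$ with $b^Tw=t$ is $(t/\|b\|_*)^\gamma$.

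**Theorem 4.** *(Lower bound) Suppose a $K'$-hard family exists for $q$, with $K'\ge1$. Put $\Delta=\frac12\min_l\mathbf 1^Tb^l$ and $c_0=2^{-\gamma}q_{\min}/K'$. If $0\le\rho<K'$ and $\delta<(1-\rho/K')c_0$, then no non-probing controller is $(\rho,\delta)$-competitive.*

*Proof.* Every $z\ge0$ of cost at most $K'c_0$ satisfies $z\le\frac12\mathbf 1$. Choose $B\in\mathcal B$ with $i$-th row $b^1$, and set
$$e_i=\bar x_i+c_0^{1/\gamma}\|b^1\|_*,\qquad e_{i'}=\bar x_{i'}-2W\quad(i'\ne i).$$
This grid has $\mathrm{OPT}=c_0$. Its optimizer is at most $\frac12\mathbf 1$, so it has margin $\Delta$.

Suppose a non-probing controller is competitive. Take a fixed point on this grid, with action $z$ and voltages $x$. Starting the controller there shows that $x\le\bar x$ and
$$c_0\le c(z)\le\rho c_0+\delta\le K'c_0 .$$

Choose $l$ and $w$ as in (9). Both $z$ and $w$ are at most $\frac12\mathbf 1$. Take $B'\in\mathcal B$ with $i$-th row $b^l$, and set $e'=x+B'z$. On this second grid, every bus other than $i$ stays at least $W$ below its limit under all actions. At full effort, bus $i$ has margin at least $(\mathbf 1-z)^Tb^l\ge\Delta$. The action $w$ is safe, so the optimum is at most $c(z)/K'$.

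The two grids return the same voltages at $z$. The same controller state is therefore a fixed point on the second grid. It follows that $c(z)\le(\rho/K')c(z)+\delta$. This contradicts $c(z)\ge c_0$. ∎

**Remark 1.** The obstruction does not depend on starting at a fixed point. Consider any deterministic controller, with arbitrary memory, a clock and its own initial state, whose action converges on every static grid. Let $z$ in the proof be its limit on the first grid, and switch to the second grid at a late step. The voltages change by $(B'-B)(z-z(k))$, which tends to zero. For any $d,\nu>0$, the switch obeys Assumption 2 and the meters can keep reporting the first grid's values. The action still converges to $z$. So this controller also fails the guarantee, either on the first grid or after the switch.

**Lemma 3.** *Let the matrices in $\mathcal B$ be positive. If $K'=1$ or $1<K'<K_\gamma(\mathcal B)$, then a $K'$-hard family exists for some weights $q$.*

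*Proof.* For $K'=1$, take $w=z$. In general, it suffices to find a nonzero $\mu\ge0$ such that $\bar b=\sum_l\mu_lb^l$ satisfies
$$\|\bar b\|_*\le(K')^{-1/\gamma}\sum_l\mu_l\|b^l\|_* . \tag{10}$$
Indeed, (10) implies
$$\min_l\frac{z^Tb^l}{\|b^l\|_*}\le\frac{z^T\bar b}{\sum_l\mu_l\|b^l\|_*}\le(K')^{-1/\gamma}\|z\|,$$
which is (9). Hardness is unaffected by rescaling $q$ or individual rows.

*Case $\gamma>1$.* For finitely many rows $b^l\in\mathcal B_i$, define
$$\Phi(v,\mu)=\frac{\sum_jv_j\sigma_j}{\big(\sum_l\mu_l(v^Tb^l)^s\big)^{1/s}},\qquad \sigma_j=\Big(\sum_l\mu_l(b_j^l)^s\Big)^{1/s}.$$
Approximating the maximizer in (6) by a finite convex combination, we can choose $i$ and the rows so that $\Phi$ exceeds $(K')^{1/\gamma}$ somewhere.

The rows are positive, so $\Phi$ is smooth on pairs of nonzero nonnegative vectors. It is also invariant under scaling either argument. It therefore attains a maximum $\Phi^*>(K')^{1/\gamma}$ at some $(v,\mu)$. Discard the rows with $\mu_l=0$. Rescale the other rows, adjusting $\mu$ accordingly, so that $v^Tb^l=1$ and $\sum_l\mu_l=1$. Then $\sum_jv_j\sigma_j=\Phi^*$.

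Let $J$ be the support of $v$. The derivatives of $\Phi$ in $v_j$, $j\in J$, and in every $\mu_l$ vanish. This gives
$$\sigma_j=\Phi^*\bar b_j\quad(j\in J),\qquad \sum_{j\in J}v_j\sigma_j^{1-s}(b_j^l)^s=\Phi^*\quad\text{for all }l. \tag{11}$$
Set $q_j=\sigma_jv_j^{1-\gamma}$ on $J$ and $q_j=t$ elsewhere. We have $\|b\|_*^s=\sum_jq_j^{1-s}b_j^s$, and $q_j^{1-s}=v_j\sigma_j^{1-s}$ on $J$. As $t\to\infty$, (11) yields
$$\|b^l\|_*^s\to\Phi^*,\qquad \|\bar b\|_*^s\to(\Phi^*)^{1-s}.$$
Hence $\|\bar b\|_*/\sum_l\mu_l\|b^l\|_*\to1/\Phi^*$, and (10) holds for large $t$.

*Linear costs.* By Lemma 1, there are $i$, $v$ and rows $b^1,\dots,b^m\in\mathcal B_i$ with $S=\sum_jp_j(b^j,v)>K'$. Fix $K''\in(K',S)$. For an auxiliary exponent $\gamma>1$, equal weights on these rows in (6) give $K_\gamma(\mathcal B)\ge(m^{-1/s}S)^\gamma$. This exceeds $K''$ when $\gamma$ is close to 1.

The first case then provides a $K''$-hard family with weights $q$. The linear cost $c_1(z)=\sum_jq_j^{1/\gamma}z_j$ satisfies $\|z\|\le c_1(z)\le m^{1/s}\|z\|$ for $z\ge0$. So the same family is $m^{-1/s}(K'')^{1/\gamma}$-hard for $c_1$. This constant exceeds $K'$ when $\gamma$ is close to 1. ∎

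## V. Results on Radial Feeders

In this section $\gamma=2$. The tree, the inverter positions and their ranges are known. The set $\mathcal B$ allows all nonnegative line resistances and reactances for which the row sums are at most $W$.

### A. Control without line impedances

Fix a bus $i$. For each line on its path to the substation, take the set of active-power channels downstream of that line. The distinct nonempty sets form a chain $J_1\subset\dots\subset J_h$. Put $J_0=\emptyset$ and define
$$S_l=\sum_{j\in J_l}\bar u_jv_j,\qquad \tilde b_j=\frac{\bar u_j}{S_l+S_{l-1}}\quad(j\in J_l\setminus J_{l-1}). \tag{12}$$
Do the same for the reactive channels, and set $\tilde b_j=0$ for all remaining channels. Let $\hat b_i=\tilde b/H$, where $H=\tilde b^Tv$. If no channel affects bus $i$, any constant $\pi_i$ will do.

In words, a bus trusts a channel in inverse proportion to the effort already made by the channels at least as close to it.

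**Theorem 5.** *(Unknown impedances) Let $U=\sum_j\bar u_j/\min_j\bar u_j$.*

*(a) Rule (12) defines a $K$-hedge with $K=2+\ln(2U/\epsilon)$. With only one type of channel, $K$ may be taken as the smaller of $1+\frac12\ln(2U/\epsilon)$ and the depth of the tree.*

*(b) Consider a path of $n$ buses, each with one active-power channel of unit range, and equal cost weights. For $\Delta=W/2$ and $\delta=n^{-2}$, the best ratio of a non-probing controller is $\Theta(\log n)$.*

*Proof.* (a) Every row in $\mathcal B_i$ is a nonnegative combination of the vectors $(\bar u_j\mathbf 1\{j\in J_l\})_j$ from the two chains. It suffices to check (3) for these vectors. By telescoping,
$$\sum_{j\in J_l}\frac{\bar u_j^2v_j}{\tilde b_j}=\sum_{l'\le l}(S_{l'}-S_{l'-1})(S_{l'}+S_{l'-1})=S_l^2 .$$
The Cauchy–Schwarz inequality then gives
$$\Big(\sum_{j\in J_l}\bar u_jv_jt_j\Big)^2\le S_l^2\sum_j\tilde b_jv_jt_j^2=S_l^2\,H\sum_j\pi_{ij}t_j^2 .$$
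This is (3) with constant $H$. Since $(t-1)/(t+1)\le\frac12\ln t$ for $t\ge1$, each chain contributes to $H$ the amount
$$\sum_{l=1}^h\frac{S_l-S_{l-1}}{S_l+S_{l-1}}\le\min\Big\{h,\ 1+\frac12\ln\frac{S_h}{S_1}\Big\}.$$
Finally, $S_h/S_1\le2U/\epsilon$.

(b) The upper bound follows from (a) and Theorem 3(b) with $\epsilon=n^{-3}$.

For the lower bound, number the buses from the far end. The rows $b^l=(W/l)\mathbf 1_{\{1,\dots,l\}}$ belong to $\mathcal B_1$. Put $\bar b_j=\sqrt j-\sqrt{j-1}$ for $j\le n$, and $\bar b_{n+1}=0$. Then
$$\bar b=\sum_l(\bar b_l-\bar b_{l+1})\mathbf 1_{\{1,\dots,l\}},\qquad \sum_l(\bar b_l-\bar b_{l+1})\sqrt l=\sum_j\bar b_j^2 .$$
The coefficients are nonnegative, and $\|\cdot\|_*$ is a multiple of the Euclidean norm. So (10) holds with $K'=\sum_j\bar b_j^2$, which lies between $\frac14\ln n$ and $1+\ln n$. Theorem 4, with $c_0=1/(4nK')$, gives $\rho\ge K'(1-4K'/n)$. ∎

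Part (a) uses only $v\in[\epsilon,1+\epsilon]^m$. Its constant can therefore be much smaller than the capacity, which governs the limit $\delta\to0$.

Two consequences of (3) extend this result.

- *Uncertain topology.* If several sets have hedges with constants $K^{(l)}$, averaging them with weights proportional to $K^{(l)}$ gives a hedge for the union with constant $\sum_lK^{(l)}$. Thus $r$ candidate topologies multiply the bound in (a) by at most $r$.
- *AC effects.* If $b$ satisfies (3) and $b\le b'\le\chi b$, then $b'$ satisfies (3) with constant $\chi^2K$. This covers AC sensitivities that stay within an entrywise factor $\chi$ of some linear model on the tree.

### B. Comparison with a fixed model

Methods built on one estimate $\hat B$ aim at the KKT conditions with $\hat B$ in the gradient and the true voltages in the constraints. For equal weights, call a safe action $z\in[0,1)^m$ a *$\hat B$-steady state* if $z=\hat B^T\lambda$ for some $\lambda\ge0$ supported on the buses at their limits.

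Consider a feeder with one trunk line and $m$ service lines leaving its end. Each leaf has one active-power channel of unit range, and the weights are equal. The depth is 2, so Algorithm 1 achieves ratio 2 with arbitrarily small additive error.

**Theorem 6.** *(Fixed models) On this feeder, let $\hat B\ge0$ have nonzero rows $\hat b_i$ at the leaves. Suppose $c(z)\le\rho\,\mathrm{OPT}$ for every $\hat B$-steady state $z$ of every static grid. Then $\rho> m^{1/3}/12$.*

*Proof.* Let $z$ be a nonnegative combination of the rows in a set $I$ of leaves, scaled to be small. For any impedances, choose $e$ so that, at $z$, the leaves in $I$ are at their limits and all other buses are far below theirs. Then $z$ is a $\hat B$-steady state.

If only the trunk has resistance, the uniform action with the same sum is safe. If only the service lines have resistance, the restriction of $z$ to $I$ is safe. Hence
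$$\|z\|_2^2\le\rho\,(\mathbf 1^Tz)^2/m,\qquad \|z\|_2^2\le\rho\sum_{i\in I}z_i^2 . \tag{13}$$
By homogeneity, (13) holds at every scale.

Taking $I=\{i\}$ shows that $\hat b_{ii}>0$, so we normalize each row to $\hat b_{ii}=1$. Then (13) gives
$$\|\hat b_i\|_2^2\le\rho,\qquad \Gamma_i:=\mathbf 1^T\hat b_i\ge\Gamma:=\sqrt{m/\rho}.$$
Also $\Gamma_i\ge1$. The column sums $\sum_l\hat b_{li}/\Gamma_l$ average to 1, so they are at most 2 on a set $\mathcal N$ of at least $m/2$ leaves.

Put each $i\in\mathcal N$ into $I$ independently with probability $1/\Gamma_i$, and let $z=\sum_{i\in I}\hat b_i$. Then
$$\mathbb E\|z\|_2^2\ge(\mathbb E\,\mathbf 1^Tz)^2/m\ge m/4 .$$
Given $i\in I$, the variable $z_i$ has mean at most 3 and variance at most $\sum_l\hat b_{li}^2/\Gamma$. Therefore
$$\mathbb E\sum_{i\in I}z_i^2\le\frac m\Gamma\Big(9+\frac\rho\Gamma\Big).$$
Set $t=\rho/\Gamma=\rho^{3/2}/\sqrt m$. The second inequality in (13) gives $1/4\le t(9+t)$. Thus $t>1/37$, and $\rho>m^{1/3}/12$. ∎

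## VI. Conclusion

For overvoltage control with positive sensitivities and separable power costs, the best worst-case ratio of non-probing feedback is the exponential of a Rényi capacity of the model uncertainty. An exponential barrier method attains it by letting its model depend on the current effort. On radial feeders with unknown impedances and quadratic costs, this dependence replaces a polynomial loss by a logarithmic one, up to an inverse-polynomial additive error.

The cost bounds concern time averages, and we do not prove that the iterates converge. The step size (4), and hence the admissible drift, are polynomially small and have not been optimized or tested in simulation. Faster rates and two-sided voltage limits remain open.

## References

[1] P. Zhang and B. Zhang, "Optimal voltage control using online exponential barrier method," arXiv:2506.10247, 2025.

[2] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018.

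[3] L. Ortmann, A. Hauswirth, I. Caduff, F. Dörfler, and S. Bolognani, "Experimental validation of feedback optimization in power distribution grids," arXiv:1910.03384, 2019.

[4] M. Colombino, J. W. Simpson-Porco, and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," arXiv:1905.07363, 2019.

[5] A. Colot, Y. Chen, B. Cornélusse, J. Cortés, and E. Dall'Anese, "Optimal power flow pursuit via feedback-based safe gradient flow," arXiv:2312.12267, 2023.

[6] C. Yeh, J. Yu, Y. Shi, and A. Wierman, "Online learning for robust voltage control under uncertain grid topology," arXiv:2306.16674, 2023.

[7] Z. He, S. Bolognani, J. He, F. Dörfler, and X. Guan, "Model-free nonlinear feedback optimization," arXiv:2201.02395, 2022.

[8] Y. Dong, W. Cui, H. Xu, A. Wierman, and S. Low, "Data-driven successive linearization for optimal voltage control," arXiv:2603.10138, 2026.

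[9] R. Sibson, "Information radius," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 14, 1969.

[10] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, 2014.

[11] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, 1987.

[12] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

[13] B. Birnbaum, N. R. Devanur, and L. Xiao, "Distributed algorithms via gradient descent for Fisher markets," in *Proc. ACM EC*, 2011.

[14] B. Awerbuch and R. Khandekar, "Stateless distributed gradient descent for positive linear programs," *SIAM J. Comput.*, vol. 38, no. 6, 2009.

[15] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, no. 5, 2015.

[16] M. Mester, "An exact componentwise voltage-monotonicity threshold for radial distribution networks," arXiv:2609.18988, 2026.

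[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, no. 1, 1958.
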